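# Removing the leading bias of combined gamma kernel estimators at no cost: exact domination and optimal gains among linear smoothers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing between standard and modified gamma kernels, or correcting their bias, is usually regarded as a trade-off that depends on the unknown density. We show that, for nonrandom bandwidths and any sample size, each multiple combined gamma kernel estimator on $[0,\infty)^d$ is beaten by an explicit linear estimator with a signed kernel. Its exact mean integrated squared error (MISE) is strictly smaller at every square integrable density. For densities obeying the usual MISE expansion, it also removes the leading bias. At the asymptotically optimal bandwidth the ratio of the two MISEs tends to $4/(d+4)$, and no linear estimator that is never worse than the gamma one can gain more. The same optimal factor holds for a class of skewed associated kernels, including the beta and Dirichlet ones. For gamma kernels with vanishing bandwidths, and Hölder densities of order $s>2$ with compact support away from the boundary, the best rate of such linear estimators is exactly $n^{-2\sigma/(2\sigma+d)}$, with $\sigma=(sd+4)/(d+2)$.

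## 1. Introduction

Densities with a restricted support are commonly smoothed with asymmetric kernels. Examples are the beta and gamma kernels of Chen [3, 4], the reciprocal inverse Gaussian kernel of Scaillet [17] and the Dirichlet kernel [16]; see [2] for products of kernels and [12] for general associated kernels. Comparisons between these smoothers depend on the target. For instance, Malec and Schienle [13] find that the modified gamma kernel can lose to the standard one when the density has a pole. Is there a smoother that can be preferred to a given gamma kernel estimator whatever the density, and how much can it gain?

Let $X_1,\ldots,X_n$ be independent and identically distributed, with an unknown probability density function (pdf) $f$ on an open set $\mathbb T\subseteq\mathbb R^d$. A *linear estimator* with kernel $K$ is

$$\widehat f_n(x)=\frac1n\sum_{i=1}^nK(x,X_i).\tag{1}$$

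The kernel is nonrandom, but it may depend on $n$ and take negative values. The univariate gamma kernels are

$$g_h(x,u)=\frac{u^{\kappa(x)-1}e^{-u/h}}{\Gamma(\kappa(x))\,h^{\kappa(x)}},\qquad x,u>0.$$

The standard version has $\kappa(x)=1+x/h$. The modified one has $\kappa(x)=1+(x/2h)^2$ for $x<2h$ and $\kappa(x)=x/h$ otherwise. On $\mathbb T=(0,\infty)^d$, the *multiple combined gamma kernel* of Somé et al. [18] is

$$G_h(x,u)=\prod_{j=1}^d g_{h\eta_j}(x_j,u_j),\tag{2}$$

with $\ell\in\{0,\ldots,d\}$ modified factors and $d-\ell$ standard ones. The bandwidth vector is written $h\eta$, with $h>0$ and $\eta\in(0,\infty)^d$ fixed. Those authors recommend choosing each factor from the shape of the corresponding margin.

The available optimality theory is asymptotic. Ouimet [15] proves that the univariate standard estimator has the minimax $L^2$ rate up to smoothness two, and not beyond. Higher-order corrections [9] have faster rates at smooth densities, but this gives no guarantee at a fixed sample size. For symmetric kernels, the exact calculations of Marron and Wand [14] show that raising the order can increase the MISE.

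Exact domination of density estimators was studied by Cline [5], within the class of convolution kernels. The closest idea to ours comes from the Gaussian mean problem, where Cohen [6] improves a nonsymmetric linear estimator by rotating its bias; see Zhao [20] for regression smoothers. There, the variance is a single known number. In density estimation it depends on $f$, so the rotation must reduce the contribution of every possible observation at once.

This paper constructs such a rotation from the failure of Kolmogorov's reversibility criterion [10]. The variance saved is of lower order, yet it pays for removing the whole leading bias. Matching lower bounds then give the best possible constant (Proposition 3) and the best possible rate (Proposition 5) among linear estimators.

Section 2 gives the finite-sample construction. Section 3 determines the optimal gain for skewed associated kernels, and Section 4 treats the kernels (2). Section 5 presents further examples, including one that cannot be improved linearly. Section 6 concludes, and all proofs are in the Appendix.

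## 2. Properties of non-reversible kernel estimators

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb T)$, and $\mathcal F$ for the set of pdfs in $L^2(\mathbb T)$. A kernel is a measurable function $K$ with $k_u:=K(\cdot,u)\in L^2(\mathbb T)$. Put

$$V_K(u)=\|k_u\|^2,\qquad Kf=\int k_uf(u)\,du,\qquad \vartheta=1-1/n.$$

The MISE of (1) is finite if and only if $\int V_Kf<\infty$, and it then equals

$$\begin{aligned}R_n(K,f)&=\|f-Kf\|^2+\frac1n\Big(\int V_Kf-\|Kf\|^2\Big)\\&=\|f\|^2-2\langle f,Kf\rangle+\vartheta\|Kf\|^2+\frac1n\int V_Kf.\end{aligned}\tag{3}$$

For a given $n$, we say that $K'$ is *never worse* than $K$ if $R_n(K',f)\le R_n(K,f)$ for all $f\in\mathcal F$. If some such $K'$ is strictly better at some $f$, then $K$ is *inadmissible among linear estimators*.

In this section we assume only the following.

**(a1)** The kernel is positive and continuous on $\mathbb T^2$.

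The kernel $K$ is *reversible* on a set if $K(x,u)m(u)=K(u,x)m(x)$ on that set for some function $m>0$. It is *nowhere reversible* if it is reversible on no open ball. Define

$$\begin{aligned}\Delta(u,x,y)&=K(x,u)K(y,x)K(u,y)-K(y,u)K(x,y)K(u,x),\\ p(u,x,y)&=K(y,x)K(u,y)+K(y,u)K(x,y)+K(y,u)K(y,x).\end{aligned}$$

Take countably many disjoint *cells* $Q$, each of positive volume and with compact closure in $\mathbb T$. For each cell set

$$q=|Q|,\qquad M=\sup_{Q^2}K,\qquad S=\inf_{u\in Q}\int_{Q^2}|\Delta(u,x,y)|\,dx\,dy,$$

$$\varepsilon_Q=\frac{S}{18M^4q^3(1+Mq)},\qquad \delta_Q=\frac{\varepsilon_QS}{2}.$$

When $x$ and $u$ belong to the same cell $Q$, let

$$J(x,u)=-\varepsilon_Q\int_Q\operatorname{sgn}\{\Delta(u,x,y)\}\,p(u,x,y)\,dy,$$

and let $J(x,u)=0$ otherwise. We write $j_u=J(\cdot,u)$, and also use $J$ for the integral operator.

Next, take bounded orthonormal functions $\phi_1,\ldots,\phi_N$ vanishing outside the cells, and let $\Pi$ be the orthogonal projection onto their span. The value $N=0$ is allowed, and is imposed when $n=1$. Put

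$$W(x,u)=\sum_{i=1}^N\phi_i(x)\{\vartheta^{-1}\phi_i(u)-\langle k_u,\phi_i\rangle\},\qquad \bar K=K+W.$$

The improved kernel $K^\star$ is defined by

$$k_u^\star=\bar k_u+(I+\vartheta J/2)^{-1}(j_u-\vartheta J\bar k_u).\tag{4}$$

The family $(\phi_i)$ is called *affordable* if $\sup_{Q^2}|W|\le\delta_Q/10$ for every cell. The empty family is always affordable.

**Proposition 1.** *Assume (a1), and let $(\phi_i)$ be affordable. For every $n\ge1$ and every $f\in\mathcal F$ with $R_n(K,f)<\infty$,*

$$R_n(K^\star,f)\le R_n(K,f)-\frac1{2n}\sum_Q\delta_Q\int_Qf\tag{5}$$

*and*

$$R_n(K^\star,f)\le\|(I-\Pi)(f-Kf)\|^2+\frac1n\Big(\int V_Kf+\|f-Kf\|^2\Big).\tag{6}$$

Inequality (5) says that nothing is lost at any density. Inequality (6) says that the bias along the $\phi_i$ no longer counts. A first consequence is a counterpart of Cohen's symmetry condition.

**Proposition 2.** *Assume (a1), and let $n\ge1$. If $K$ is not reversible on $\mathbb T$, it is inadmissible among linear estimators. If $K$ is nowhere reversible, then $\delta_Q>0$ for every cube $Q$ with closure in $\mathbb T$.*

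## 3. Optimal improvement of skewed associated kernel estimators

We now consider a family $(K_h)_{h>0}$ satisfying (a1) and two further assumptions.

**(a2)** There are smooth functions $a>0$ and $D$ on $\mathbb T^2$, and positive definite matrices $B(u)$, with

$$D(u+z,u)=\tfrac12z^\top B(u)^{-1}z+O(|z|^3),\qquad a(u,u)=\det\{2\pi B(u)\}^{-1/2}.$$

For every compact $F\subset\mathbb T$ and every small enough $r>0$, uniformly in $u\in F$ as $h\to0$,

$$K_h(x,u)=h^{-d/2}a(x,u)e^{-D(x,u)/h}\{1+O(h)\}\quad\text{uniformly for }|x-u|\le r,$$

$$\int_{|x-u|>r}K_h(x,u)^2\,dx=O(h^2).$$

**(a3)** The cubic form $\tau_u$ defined by

$$D(u+z,u)-D(u,u+z)=\tau_u(z)+O(|z|^4)$$

is nonzero for almost every $u$.

Assumption (a2) is the usual Laplace approximation. In (a3), $\tau$ is proportional to the skewness tensor of the divergence $D$ in information geometry [1]. The set $\mathbb T_0=\{u:\tau_u\ne0\}$ is open and has full measure.

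A pdf $f\in\mathcal F$ is called *regular* if it is continuous on $\mathbb T$ and, as $h\to0$,

$$\frac{K_hf-f}{h}\to\beta_f\ \text{ in }L^2,\qquad h^{d/2}\int V_{K_h}f\to\nu_f:=\int\frac{f(u)\,du}{\det\{4\pi B(u)\}^{1/2}}<\infty.$$

These conditions give the classical expansion

$$R_n(K_h,f)=h^2\|\beta_f\|^2+\frac{\nu_f}{nh^{d/2}}+o\Big(h^2+\frac1{nh^{d/2}}\Big).\tag{7}$$

When $\beta_f\ne0$, its leading part is minimized at

$$h_n^{\rm opt}=\big\{d\nu_f/(4n\|\beta_f\|^2)\big\}^{2/(d+4)}.$$

We specify (4) as follows. The cells are the maximal half-open cubes of the grids $2^{-i}\sqrt h\,\mathbb Z^d$, $i\ge0$, whose closures lie in $\mathbb T$. They partition $\mathbb T$. Fix an orthonormal basis $(\phi_i)_{i\ge1}$ of $L^2(\mathbb T)$ contained in $C_c^\infty(\mathbb T_0)$. Take the largest $N\le n-1$ for which $\phi_1,\ldots,\phi_N$ is affordable. The resulting kernel $K^\star_{n,h}$ depends neither on $f$ nor on the data.

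**Proposition 3.** *Assume (a1)–(a3).*

*(i) For all $n\ge1$ and $h>0$, $K^\star_{n,h}$ is never worse than $K_h$. If $K_h$ is nowhere reversible, $K^\star_{n,h}$ is strictly better at every $f\in\mathcal F$ with $R_n(K_h,f)<\infty$.*

*(ii) If $f$ is regular, $h=h_n\to0$ and $nh^{d/2}\to\infty$, then*

$$R_n(K^\star_{n,h},f)\le\{1+o(1)\}\frac{\nu_f}{nh^{d/2}}+o(h^2).$$

*(iii) Let $h=h_n\to0$, and let $K_n'$ be any kernel that is never worse than $K_h$ at sample size $n$. For every regular $f$,*

$$R_n(K_n',f)\ge\{1+o(1)\}\frac{\nu_f}{nh^{d/2}}.$$

*In particular, for every regular $f$ with $\beta_f\neq0$, and $h=h_n^{\rm opt}$,*

$$\lim_{n\to\infty}\frac{R_n(K^\star_{n,h},f)}{R_n(K_h,f)}=\frac4{d+4}\le\liminf_{n\to\infty}\frac{R_n(K'_n,f)}{R_n(K_h,f)}.\tag{8}$$

The competitors in (iii) may be designed with knowledge of $f$. Thus, at this bandwidth, one construction attains the best possible gain at all these densities. In dimensions 1, 2, 3 and 5, the limiting reductions of the MISE are about 20%, 33%, 43% and 56%. Taking the positive part of the new estimator can only reduce its error further.

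## 4. Exact rates for multiple combined gamma kernel estimators

We first check that the preceding results apply to (2).

**Proposition 4.** *For all $d$, $\ell$ and $\eta$, the kernels $G_h$ satisfy (a1)–(a3), with $B(u)=\operatorname{diag}(\eta_ju_j)$ and $\mathbb T_0=\mathbb T$. Each $G_h$ is nowhere reversible. A pdf $f\in C^2([0,\infty)^d)$ is regular if $f$ and its derivatives of orders one and two are $O\{(1+|x|)^{-\alpha}\}$ for some $\alpha>1+d/2$.*

The function $V_{G_h}$ is bounded, so the strict improvement holds on all of $\mathcal F$, including densities with square integrable poles. Regular densities need not vanish on the boundary.

The semiparametric estimator of [18] with a known start $p_0$ has kernel $p_0(x)G_h(x,u)/p_0(u)$. This change leaves $\Delta$ unaltered. Hence, by Proposition 2, no fixed positive, bounded and continuous start makes the estimator admissible.

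We next determine how much bias can be removed. Fix $s>2$ and a compact cube $F\subset(0,\infty)^d$. Let $\Sigma$ be the set of pdfs that vanish outside $F$ and have Hölder norm $\|f\|_{C^s(\mathbb R^d)}\le L$. Here $L$ exceeds the norm of some $C^\infty$ pdf $f_0$ supported in $F$.

**Proposition 5.** *Let $\sigma=(sd+4)/(d+2)$. For every combined gamma kernel and every sequence $h=h_n\to0$,*

$$\inf_{K'}\ \sup_{f\in\Sigma}R_n(K',f)\asymp h^{\sigma}+\frac1{nh^{d/2}}\qquad(n\to\infty),$$

*where the infimum runs over all kernels that are never worse than $G_h$ at sample size $n$. The best rate over such bandwidth sequences is $n^{-2\sigma/(2\sigma+d)}$.*

Since $2<\sigma<s$, this rate lies strictly between the second-order rate $n^{-4/(d+4)}$ and the unrestricted minimax rate $n^{-2s/(2s+d)}$. For $d=1$ and $s=4$, the three exponents are $4/5<16/19<8/9$. Moreover $\sigma\to\infty$ with $s$, so the guarantee is compatible with rates arbitrarily close to $n^{-1}$.

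## 5. Illustrative examples

On the open simplex, write $x_{d+1}=1-\sum_{j\le d}x_j$, and similarly for $u$. The Dirichlet kernel, which is the beta kernel when $d=1$, is

$$K_h(x,u)=\Gamma(1/h+d+1)\prod_{j=1}^{d+1}\frac{u_j^{x_j/h}}{\Gamma(1+x_j/h)}.$$

Stirling's formula and Pinsker's inequality give (a2) with $D(x,u)=\sum_{j\le d+1}x_j\log(x_j/u_j)$. Then $\tau_u(z)=\sum_{j\le d+1}z_j^3/(6u_j^2)$, where $z_{d+1}=-\sum_{j\le d}z_j$. This form is zero only when $d=1$ and $u=1/2$.

The reciprocal inverse Gaussian kernel is $(2\pi hu)^{-1/2}\exp\{-(u-x+h)^2/(2hu)\}$. It has $D(x,u)=(x-u)^2/(2u)$ and $\tau_u(z)=z^3/(2u^2)$. Proposition 3 therefore applies to both families.

Assumption (a3) cannot be dropped in any dimension. Put $t_j=h\eta_j/2$ and $r_j=e^{-t_j}$, and consider the product of conditional densities of Kibble's bivariate gamma law [11],

$$K^\circ_h(x,u)=\prod_{j=1}^d\frac1{t_j}\exp\Big(-\frac{x_j+r_ju_j}{t_j}\Big)\,I_0\Big(\frac{2\sqrt{r_jx_ju_j}}{t_j}\Big),$$

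where $I_0$ is the modified Bessel function.

**Proposition 6.** *The family $K_h^\circ$ satisfies (a1) and (a2), with the same $B$ as $G_h$ and with $\tau\equiv0$. For all $d$, $n$ and $h$, any kernel that is never worse than $K_h^\circ$ equals it almost everywhere.*

The proof identifies $K_h^\circ$ as a linear Bayes smoother in the sense of Whittle [19]. It uses the prior–posterior Markov chain familiar from Eaton [8].

## 6. Concluding remarks

Whichever of the $2^d$ combinations of gamma kernels is selected, it can be improved at every square integrable density and every sample size. Among linear estimators, the size of the possible improvement is given by (8) and Proposition 5. The comparison with $K_h^\circ$ shows that the leading covariance of an associated kernel does not decide whether such an improvement exists.

The bandwidths here are nonrandom, so the Bayesian adaptive selector of [18] is not covered. The lower bounds concern linear competitors only. Finally, the constants in (4) are conservative and have not been examined numerically. The improvement is strict for every $n$, but it may be small in moderate samples.

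## Appendix: Proofs of propositions

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $h$.

### Proof of Proposition 1

*Step 1: the operator $J$.* The function $\Delta$ changes sign when two arguments are exchanged, and $p$ is symmetric in its first two arguments. Hence $J(x,u)=-J(u,x)$. Expanding the products gives

$$p(u,x,y)K(x,u)-p(u,y,x)K(y,u)=\Delta(u,x,y).$$

Symmetrizing in $(x,y)$, we obtain, for $u\in Q$,

$$2\langle j_u,k_u\rangle=-\varepsilon_Q\int_{Q^2}|\Delta(u,x,y)|\,dx\,dy\le-\varepsilon_QS.$$

On $Q^2$ we have $|J|\le\iota/q$, where $\iota=3\varepsilon_QM^2q^2$. Since $S\le M^3q^2$, we have $\iota\le1/6$. The choice of $\varepsilon_Q$ yields

$$2\langle j_u,k_u\rangle+\iota^2(q^{-1}+M)\le-\delta_Q.\tag{9}$$

The operator $J$ is skew-adjoint and acts on each $L^2(Q)$ with norm at most $\iota$. So $(I+\vartheta J/2)^{-1}$ exists, has norm at most one, and commutes with multiplication by $1_Q$.

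As $\|j_u\|^2\le\iota^2/q$, (9) also gives $\|j_u\|\le2\|k_u\|$. Consequently $\bar K$ and $K^\star$ have finite risk whenever $K$ does, and the integrals below converge.

*Step 2: projection.* This step is void if $N=0$. Otherwise $\vartheta\ge1/2$, and (3) reads

$$\vartheta R_n(K,f)=\|f-\vartheta Kf\|^2-\frac{\|f\|^2}{n}+\frac\vartheta n\int V_Kf.$$

Since $f-\vartheta\bar Kf=(I-\Pi)(f-\vartheta Kf)$, it follows that

$$R_n(\bar K,f)\le R_n(K,f)-\|\Pi(f-\vartheta Kf)\|^2+\frac1n\int(V_{\bar K}-V_K)f.$$

The inequality $b^2-b'^2\le2b(b-b')$ gives

$$V_{\bar K}(u)-V_K(u)=\sum_i\{\vartheta^{-2}\phi_i(u)^2-\langle k_u,\phi_i\rangle^2\}\le2\vartheta^{-1}W(u,u)\le4|W(u,u)|.$$

*Step 3: rotation.* By (4), $e_u=k_u^\star-\bar k_u$ satisfies

$$e_u=j_u-\vartheta J(\bar k_u+e_u/2).\tag{10}$$

Integrating against $f$ shows that $g=(K^\star-\bar K)f$ equals $J(f-\vartheta\bar Kf-\vartheta g/2)$. By skew-adjointness, $g$ is orthogonal to $f-\vartheta\bar Kf-\vartheta g/2$. Thus (3) gives

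$$R_n(K^\star,f)-R_n(\bar K,f)=\frac1n\int(V_{K^\star}-V_{\bar K})f.$$

Taking the inner product of (10) with $2\bar k_u+e_u$ gives

$$V_{K^\star}(u)-V_{\bar K}(u)=\langle j_u,2\bar k_u+e_u\rangle.$$

Outside the cells this vanishes, as does $W(u,u)$. For $u\in Q$, put $w=\sup_{Q^2}|W|$. By (4),

$$\|1_Qe_u\|\le\iota q^{-1/2}+\iota(M+w)q^{1/2}.$$

Using (9), we get

$$V_{K^\star}(u)-V_{\bar K}(u)\le2\langle j_u,k_u\rangle+2\iota w+\iota^2(q^{-1}+M+w)\le-\delta_Q+w.$$

Hence $V_{K^\star}-V_K\le-\delta_Q+5w\le-\delta_Q/2$ on $Q$. Altogether,

$$R_n(K^\star,f)\le R_n(K,f)-\|\Pi(f-\vartheta Kf)\|^2-\frac1{2n}\sum_Q\delta_Q\int_Qf,$$

which implies (5). With $b=f-Kf$, we have

$$\|\Pi(b+Kf/n)\|^2\ge\|\Pi b\|^2-(\|b\|^2+\|Kf\|^2)/n.$$

Inserting this and the first line of (3) gives (6). ∎

### Proof of Proposition 2

Let $Q$ be a cube or a finite union of balls, with closure in $\mathbb T$, on which $K$ is not reversible. Suppose that $\Delta(u,\cdot,\cdot)$ vanished on $Q^2$ for some $u\in\overline Q$. Then $m(x)=K(x,u)/K(u,x)$ would make $K$ reversible on $Q$, a contradiction.

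Thus $u\mapsto\int_{Q^2}|\Delta(u,x,y)|\,dx\,dy$ is positive and continuous on $\overline Q$, and $\delta_Q>0$. This proves the second assertion.

If $K$ is not reversible on $\mathbb T$, the same choice of $m$ shows that $\Delta\neq0$ at some triple. Reversibility on a set forces $\Delta=0$ there. So $K$ is not reversible on a union $Q$ of three small balls around these points. Apply (5) with this single cell and $N=0$. The improvement is strict at the uniform pdf on $Q\cap\{V_K\le C\}$, for $C$ large. ∎

### Proof of Proposition 3

Part (i) follows from Propositions 1 and 2.

For the rest, let $\varphi_u$ be the $N(0,B(u))$ density. Apply Taylor's formula in $t=\sqrt h$ to $a(u+tz,u)\exp\{-D(u+tz,u)/t^2\}$. Uniformly for $u$ in a compact set and $|z|\le r/\sqrt h$, this gives

$$h^{d/2}K_h(u+\sqrt hz,u)=\varphi_u(z)\{1+\sqrt h\,P_u(z)\}+O(he^{-c|z|^2}),\tag{11}$$

where $P_u$ is an odd cubic polynomial with bounded coefficients.

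On the ball $|x-u|\le r$, the function $k_u$ therefore has mass $1+O(h)$, and its first and second moments about $u$ are $O(h)$. With the tail bound in (a2), this shows that, for $\phi\in C_c^2(\mathbb T)$ and $u$ in a compact set,

$$|\langle k_u,\phi\rangle-\phi(u)|\le Ch(\|\phi\|_{C^2}+\|\phi\|).\tag{12}$$

*Proof of (ii).* Let $Q$ be a cell meeting a fixed compact subset of $\mathbb T_0$. For small $h$, it is a cube of side $\sqrt h$, and $K_h\asymp h^{-d/2}$ on $Q^2$.

Take $u$, $x=u+\sqrt hz$ and $y=u+\sqrt hz'$ in $Q$. Let $\Lambda$ be the logarithm of the ratio of the two products in $\Delta(u,x,y)$. On $Q^2$, the function $\log\{a(x,u)/a(u,x)\}$ equals a fixed linear function of $x-u$, up to $O(h)$. Its sum around the cycle is therefore $O(h)$, and

$$\Lambda=-\sqrt h\,\{\tau_u(z)+\tau_u(z'-z)-\tau_u(z')\}+O(h).$$

The polynomial in braces is nonzero, since it equals $-6\tau_u(z)$ at $z'=2z$. The variables $z$ and $z'$ range over a unit cube containing the origin. By continuity and compactness, the integral of the absolute value of this polynomial is bounded below, uniformly in $u$ and in the position of the cube.

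Since $|\Delta|\ge ch^{-3d/2}|\Lambda|$, we get $S\ge ch^{(1-d)/2}$. Hence

$$\delta_Q\ge c\,h^{1-d/2}.\tag{13}$$

Now fix $N$. By (12), $\sup_{Q^2}|W|\le C_N(h+1/n)$ for cells meeting the supports of $\phi_1,\ldots,\phi_N$. For other cells, $W=0$ on $Q^2$. The bandwidth conditions give $h+1/n=o(h^{1-d/2})$, so this family is eventually affordable.

The selected $N$ therefore tends to infinity, and

$$\|(I-\Pi)(f-K_hf)\|\le h\|(I-\Pi)\beta_f\|+o(h)=o(h).$$

Part (ii) now follows from (6).

*Proof of (iii).* Fix $u_0\in\mathbb T$, write $\varphi=\varphi_{u_0}$, and put

$$v_T(u_0)=\liminf_{n\to\infty}\,T^{-d}\int_{[0,T]^d}h^{d/2}V_{K'_n}(u_0+\sqrt hw)\,dw.$$

We claim that

$$\liminf_{T\to\infty}v_T(u_0)\ge\|\varphi\|^2=\det\{4\pi B(u_0)\}^{-1/2}.\tag{14}$$

Rescale the data by $u=u_0+\sqrt hw$, extend functions by zero, and keep the notation for the kernels. Risks and the functions $V$ are multiplied by $h^{d/2}$. By (11) and (a2), $k_w\to\varphi(\cdot-w)$ in $L^2$, uniformly for bounded $w$.

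Let $g$ be a bounded, compactly supported pdf, and put $\psi=g-\varphi*g$. Then

$$\|g-K'_ng\|^2\le R_n(K_h,g)=\|\psi\|^2+o(1).$$

By the Cauchy–Schwarz inequality,

$$\langle K_n'g,\psi\rangle\ge\langle\varphi*g,\psi\rangle-o(1),\tag{15}$$

uniformly over bounded translations of $g$.

For pdfs $g_1,\ldots,g_m$, put $\psi_i=g_i-\varphi*g_i$ and $\Psi=\sum_i\psi_i*g_i(-\,\cdot)$. If $g_i$ is the $N(0,iB(u_0)/2)$ density, the sum telescopes to $\varphi-\varphi^{*(m+1)}$. This tends to $\varphi$ in $L^2$ as $m\to\infty$. By truncation, we can thus choose bounded, compactly supported pdfs $g_i$ for which $\|\Psi-\varphi\|$ is as small as desired.

Let $\Theta$ be the set of $\theta$ such that all the $g_i(\cdot-\theta)$ are supported in $[0,T]^d$. Then $|\Theta|\sim T^d$ as $T\to\infty$. Define

$$H_w=\sum_i\int_\Theta g_i(w-\theta)\,\psi_i(\cdot-\theta)\,d\theta.$$

Summing (15) over $i$ and integrating over $\theta$ gives

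$$\int_{[0,T]^d}\langle k'_w,H_w\rangle\,dw\ge|\Theta|\,\langle\varphi,\Psi\rangle-o(1).$$

We always have $\|H_w\|\le\sum_i\|\psi_i\|$. Moreover $H_w=\Psi(\cdot-w)$ unless $w$ is within a fixed distance of the boundary of the cube. Hence $\int\|H_w\|^2dw\sim T^d\|\Psi\|^2$. The Cauchy–Schwarz inequality now yields

$$\liminf_{T\to\infty}v_T(u_0)\ge\langle\varphi,\Psi\rangle^2/\|\Psi\|^2.$$

Letting $\Psi\to\varphi$ proves (14).

Return to the original scale, and take a compact set $F\subset\{f>0\}$. Uniformly for $u_0\in F$ and $w\in[0,T]^d$, we have $f(u_0)\le\{1+o(1)\}f(u_0+\sqrt hw)$. Fubini's theorem and Fatou's lemma give

$$\liminf_n h^{d/2}\int V_{K'_n}f\ge\int_Ff\,v_T.$$

Let $T\to\infty$, using (14) and Fatou's lemma again, and then let $F$ increase. The left side is thus at least $\nu_f$. Also,

$$\|K_n'f\|^2\le2\|f\|^2+2R_n(K_h,f)=o(h^{-d/2}),$$

so (iii) follows from (3).

At $h=h_n^{\rm opt}$, the first term of (7) is $d/4$ times the second. Parts (i)–(iii) then give (8). ∎

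### Proof of Proposition 4

Assumption (a1) is immediate. For one factor, put $y=\kappa(x)-1\ge0$ and $t=u/h$, so that $|y-x/h|\le1$. Stirling's bound and the inequality $y\log(y/t)-y+t\ge(\sqrt y-\sqrt t)^2$ give

$$hg_h(x,u)\le C(1+y)^{-1/2}e^{-(\sqrt y-\sqrt t)^2}.$$

Now $\sqrt{1+t}\le\sqrt{1+y}\,(1+|\sqrt y-\sqrt t|)$ and $|\sqrt y-\sqrt{x/h}|\le1$. It follows that

$$g_h(x,u)\le\frac{C\,e^{-(\sqrt x-\sqrt u)^2/(4h)}}{\sqrt{h(u+h)}},\qquad\int_0^\infty g_h(x,u)^2dx\le\frac C{\sqrt{h(u+h)}}.\tag{16}$$

This gives the tail bound in (a2) and the boundedness of $V_{G_h}$.

On compact subsets of $(0,\infty)^2$, Stirling's formula shows that the standard factor equals

$$(2\pi hx)^{-1/2}\exp[-\{x\log(x/u)-x+u\}/h]\,\{1+O(h)\}.$$

For $x\ge2h$, the modified factor is $x/u$ times the standard one. Thus (a2) holds, and (a3) holds with $\tau_u(z)=\sum_jz_j^3/(6\eta_ju_j^2)$.

For any $h$, take three distinct points that differ only in their first coordinate. The logarithm of the ratio of the two products in $\Delta$ is, up to sign, twice the area of the triangle formed by the corresponding points $(\log x,\kappa(x))$. In both versions $\kappa$ is a strictly convex function of $\log x$. For the modified kernel, the two pieces have the same value and slope at the junction. Hence $\Delta\ne0$, and $G_h$ is nowhere reversible.

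It remains to prove regularity. Let $Y$ have density $G_h(x,\cdot)$, with $h\le1$. The gamma moments give

$$|\mathbb EY-x|\le Ch,\qquad\mathbb E|Y-x|^k\le C_k\{h(1+|x|)\}^{k/2}\quad(k\ge2).\tag{17}$$

Distinguishing whether $|Y-x|\le(1+|x|)/2$, we find

$$|f(Y)-f(x)-\nabla f(x)^\top(Y-x)|\le\frac{C|Y-x|^2}{(1+|x|)^{\alpha}}+\frac{C|Y-x|^{2+2\alpha}}{(1+|x|)^{2\alpha}}.$$

Hence

$$|G_hf(x)-f(x)|\le Ch(1+|x|)^{1-\alpha}.\tag{18}$$

This bound also holds for signed $f$, and its right side is square integrable.

At each $x\in\mathbb T$, Taylor's formula gives

$$h^{-1}(G_hf-f)(x)\to\sum_j\eta_j\{\epsilon_j\partial_jf(x)+x_j\partial_j^2f(x)/2\},$$

where $\epsilon_j=1$ for a standard factor and $\epsilon_j=0$ for a modified one. Dominated convergence gives the limit in $L^2$.

Finally, $h^{d/2}V_{G_h}(u)\to\det\{4\pi B(u)\}^{-1/2}$ by (11) and (a2). By (16), this quantity is at most $C\prod_ju_j^{-1/2}$, which is integrable against $f$. Dominated convergence completes the proof. ∎

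### Proof of Proposition 5

Proposition 3(iii), applied at $f_0$, gives the lower bound $c/(nh^{d/2})$. If $nh^{2+d/2}\le1$, this term dominates both $h^2$ and $h^\sigma$. In that case $G_h$ itself attains it, by (16) and (18). We may therefore assume that

$$1/(nh^{d/2})\le h^2.\tag{19}$$

*Upper bound.* We use the following result of Daubechies [7, Chapters 6–7], in tensor product form. There is $\phi\in C_c^2(\mathbb R^d)$ with orthonormal integer translates, such that the expansion in these translates reproduces all polynomials of degree less than $s$.

Take a compact cube $F_1\subset\mathbb T$ containing $F$ in its interior, and put $\mu=c_1h^{-d/(2d+4)}$. In (4), use the cells of Section 3 and those functions $\mu^{d/2}\phi(\mu\cdot-k)$, $k\in\mathbb Z^d$, whose supports meet $F_1$.

At each point, only a bounded number of these functions are nonzero. By (12) and (19), on cells meeting their supports,

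$$\sup_{Q^2}|W|\le C\mu^d(h\mu^2+1/n)\le Cc_1^{d+2}h^{1-d/2}.$$

By (13), the family is affordable if $c_1$ is small enough.

Let $f\in\Sigma$ and $b=f-G_hf$. For $x_0\in F_1$, let $P$ be the Taylor polynomial of $f$ at $x_0$, of degree $\lceil s\rceil-1$. The moments of a gamma law are polynomials in its shape parameter. So, near $x_0$, the function $P-G_hP$ is a polynomial of degree less than $s$.

For $|x-x_0|\le C/\mu$, Taylor's formula, (17) and $\sqrt h\le1/\mu$ give

$$|(I-G_h)(f-P)(x)|\le Ch\mu^{1-s}+C\,\mathbb E\big[|Y-x|^2(\mu^{-1}+|Y-x|)^{s-2}\big]\le Ch\mu^{2-s}.$$

Locality and polynomial reproduction now give $|(I-\Pi)b|\le Ch\mu^{2-s}$ on $F_1$.

By (16), the $L^2$ norm of $b$ outside any fixed neighbourhood of $F$ is $O(e^{-c/h})$. By locality, the same holds for $\Pi b$ outside $F_1$. Thus

$$\|(I-\Pi)b\|^2\le Ch^2\mu^{4-2s}\asymp h^\sigma.$$

The upper bound follows from (5) and (6).

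*Lower bound, Step 1: two consequences of domination.* Let $K'$ be never worse than $G=G_h$. We first show that

$$V_{K'}\le V_G\quad\text{almost everywhere}.\tag{20}$$

Keep $n$ and $h$ fixed, and let $U_T$ be the uniform pdf on $[T,2T]^d$. As $T\to\infty$, (16) shows that $\|U_T\|$, $\int V_GU_T$, $\|GU_T\|$ and $R_n(G,U_T)$ tend to zero. By domination and (3), so do $\|K'U_T\|$ and $\int V_{K'}U_T$.

Let $g$ be a bounded pdf, and compare the risks at $\epsilon g+(1-\epsilon)U_T$. Letting $T\to\infty$ in (3) gives

$$\frac\epsilon n\int(V_{K'}-V_G)g+O(\epsilon^2)\le0.$$

Dividing by $\epsilon$ and letting $\epsilon\to0$ proves (20).

Next, by domination and homogeneity, every bounded, compactly supported $f\ge0$ satisfies

$$\|f-K'f\|^2\le\|f-Gf\|^2+\frac1n\Big(\int f\Big)\int V_Gf.$$

Fix a nonnegative $f_1\in C_c^\infty(\mathbb T)$ with $f_1\ge1$ on $F$. Apply this inequality to $f_1+g$ and $f_1-g$, where $|g|\le1_F$, and add the results. The parallelogram identity, (18) and (19) give, after rescaling $g$,

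$$\|g-K'g\|^2\le\|g-Gg\|^2+Ch^2\|g\|_\infty^2\tag{21}$$

for every bounded real $g$ supported in $F$.

*Step 2: approximate diagonalization.* The substitution $y_j=2\sqrt{x_j/\eta_j}$, with multiplication by the square root of the Jacobian, is an isometry of $L^2$. Conjugate both operators by it, and keep the notation. Properties (20) and (21) are preserved, and $G$ now satisfies (a2) with $B=I$.

Fix a nonzero smooth real function $\chi$ with compact support in the image of $\{f_0>0\}$. For $\xi\in\mathbb R^d$, put

$$\psi_\xi(y)=\chi(y)e^{i\xi\cdot y},\qquad\lambda_\xi=e^{-h(1+|\xi|^2)/2},\qquad\rho_\xi=G\psi_\xi-\lambda_\xi\psi_\xi.$$

Let $\omega_h$ be the $N(0,hI)$ density. Then $\rho_\xi(y)=\int H(y,w)e^{i\xi\cdot w}dw$, where

$$H(y,w)=G(y,w)\chi(w)-e^{-h/2}\chi(y)\omega_h(y-w).$$

Split $H=H_0+H_1$, with $H_0=H1_{\{|y-w|\le r\}}$ for a small fixed $r$. The part $H_0$ is supported in a fixed compact set. By (11),

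$$|H_0(y,w)|\le Ch^{(1-d)/2}e^{-c|y-w|^2/h}.$$

By the tail bound in (a2), both $H_1$ and $\int|H_1(\cdot,w)|\,dw$ have $L^2$ norm $O(h)$. Also, $\|\rho_0\|=O(h)$ by (18).

Use $|e^{i\xi\cdot(w-y)}-1|\le\min(2,|\xi||w-y|)$ for the first bound below, and Plancherel's identity for the second:

$$\|\rho_\xi\|\le Ch(1+|\xi|),\qquad\int\|\rho_\xi\|^2d\xi\le Ch^{1-d/2}.$$

Apply the first bound on $|\xi|\le h^{-1/2}$ and the second elsewhere. This gives

$$\int\frac{\|\rho_\xi\|^2}{1-\lambda_\xi}\,d\xi\le Ch^{1-d/2}.\tag{22}$$

*Step 3: the same estimate for $K'$.* Put $\gamma_\xi=\lambda_\xi/(1-\lambda_\xi)$. Let $Z$ be a real centred Gaussian field with covariance $\int\gamma_\xi e^{i\xi\cdot(y-w)}d\xi$. The embedding $W^{1,k}\subset L^\infty$ for $k>\max(d,2)$, together with Gaussian moment bounds, gives

$$\mathbb E\|\chi Z\|_\infty^2\le C\int(1+|\xi|^2)\gamma_\xi\,d\xi\le Ch^{-1-d/2}.$$

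Taking expectations in (21) with $g=\chi Z$ yields

$$\int\gamma_\xi\big(\|\psi_\xi-K'\psi_\xi\|^2-\|\psi_\xi-G\psi_\xi\|^2\big)d\xi\le Ch^{1-d/2}.$$

By Plancherel's identity and (20),

$$\int\big(\|K'\psi_\xi\|^2-\|G\psi_\xi\|^2\big)d\xi=(2\pi)^d\int(V_{K'}-V_G)\chi^2\le0.$$

Add these two inequalities, and use the identity

$$\gamma_\xi\|\psi_\xi-v\|^2+\|v\|^2=\lambda_\xi\|\psi_\xi\|^2+\frac{\|v-\lambda_\xi\psi_\xi\|^2}{1-\lambda_\xi}.$$

With (22), we obtain

$$\int\frac{\|K'\psi_\xi-\lambda_\xi\psi_\xi\|^2}{1-\lambda_\xi}\,d\xi\le Ch^{1-d/2},\tag{23}$$

where $C$ does not depend on $K'$.

*Step 4: conclusion.* Put $\mu=C_1h^{-d/(2d+4)}$. For small $h$, we have $1-\lambda_\xi\asymp h\mu^2$ on the shell $\mu\le|\xi|\le2\mu$.

Suppose that $\|\psi_\xi-K'\psi_\xi\|\le(1-\lambda_\xi)\|\chi\|/2$ throughout this shell. The left side of (23) would then be at least $ch\mu^{d+2}=cC_1^{d+2}h^{1-d/2}$. This is impossible for $C_1$ large.

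So, for some $\xi$ in the shell, the real or imaginary part $\psi$ of $\psi_\xi$ satisfies $\|\psi-K'\psi\|\ge ch\mu^2$. Transported back to the original coordinates, $\psi$ is uniformly bounded and has $C^s$ norm $O(\mu^s)$.

For a small fixed $\epsilon$ and large $n$, the functions $f_0\pm\epsilon\mu^{-s}\psi$ belong to $\Sigma$ after normalization, and the normalizing constants tend to one. By linearity, at one of these two pdfs the squared bias of $K'$ is at least $ch^2\mu^{4-2s}\asymp h^\sigma$. This proves the lower bound.

Balancing the two terms gives $h\asymp n^{-2/(2\sigma+d)}$ and the stated rate. ∎

### Proof of Proposition 6

We have $I_0(z)\le e^z$, and $I_0(z)=e^z(2\pi z)^{-1/2}\{1+O(1/z)\}$ as $z\to\infty$. These give (a1) and (a2) with

$$D(x,u)=\sum_j2(\sqrt{x_j}-\sqrt{u_j})^2/\eta_j.$$

Thus $B(u)=\operatorname{diag}(\eta_ju_j)$. Since $D$ is symmetric, $\tau\equiv0$.

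Write $K=K^\circ_h$. Let $\theta$ have independent coordinates with $\mathbb P(\theta_j=k)=(1-r_j)r_j^k$ for $k\ge0$. Given $\theta$, let the $Y_j$ be independent gamma variables with shape $\theta_j+1$ and scale $t_j$. Let $m>0$ be the density of $Y$.

Given $Y=u$, the $\theta_j$ are independent Poisson variables with means $r_ju_j/t_j$. Hence $k_u$ is the density obtained by drawing $\theta$ given $Y=u$, and then a new $Y$ given $\theta$.

Let $Z_0\sim m,Z_1,Z_2,\ldots$ be the Markov chain that alternates these two draws. For $i\ge1$, let $f_i$ be the conditional density of $Z_0$ given $Z_i$. The law of $(Z_0,\ldots,Z_{2i})$ is invariant under reversal. So, given $Z_i$, the variables $Z_0$ and $Z_{2i}$ are independent with density $f_i$. Therefore, for almost every $u$,

$$\mathbb Ef_i(u)=m(u),\qquad\mathbb E\{f_i(u)f_i\}=m(u)K^{i-1}k_u.$$

Define a random pdf $f$ by choosing $f_i$, independently of the chain, with probability $(1-\vartheta)\vartheta^{i-1}$. The resulting sum telescopes:

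$$\mathbb E\{f(u)(f-\vartheta Kf)\}=m(u)k_u/n.\tag{24}$$

The functions $f$, $Kf$ and $k_u$ are mixtures of the gamma densities above. Their squared norms are thus at most $\prod_jt_j^{-1}$, and $R_n(K,f)$ is bounded.

Let $K'$ be never worse than $K$, and put $e_u=k'_u-k_u$. By (3), $\int V_{K'}f$ is bounded, so $\int\|e_u\|^2m(u)\,du<\infty$. Again by (3),

$$\begin{aligned}0\ge R_n(K',f)-R_n(K,f)={}&\vartheta\|(K'-K)f\|^2+\frac1n\int\|e_u\|^2f(u)\,du\\&+2\int\big\langle e_u,\ k_u/n-f+\vartheta Kf\big\rangle f(u)\,du.\end{aligned}$$

The last term has expectation zero by (24). Hence $\int\|e_u\|^2m(u)\,du=0$, and $K'=K$ almost everywhere. ∎
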